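# On the Sharp Regularity of the Contact Normal in the Control of Contact Problems

Claude

*Autonomous unpublished manuscript*

We ask how rough the contact normal of a static or time discretized, frictionless contact problem may be before its sensitivity analysis breaks down. On Lipschitz bodies, we show that the admissible set is polyhedric for every gap function if the normal has bounded variation or lies in $W^{\alpha,q}$ with $\alpha\ge\max\{1/2,1/q\}$. This covers $1/2$-Hölder normals and the outer normals of all convex bodies. It yields directional differentiability and, for unconstrained distributed controls, strong stationarity. For all other $(\alpha,q)$, and for every concave modulus of continuity that is not $O(\sqrt r)$, we construct a $C^1$ body with zero gap and outer normal in that class whose solution operator is not directionally differentiable at a smooth force. On the same body, a control problem with a strongly convex $C^1$ cost has a unique minimizer that is not strongly stationary.

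**AMS MSC 2020:** 49J40, 49K40, 74M15, 46E35

**Keywords:** Signorini condition, polyhedricity, directional differentiability, strong stationarity, rough boundaries

## 1 Introduction

The linearized non-penetration condition for an elastic body reads $y\cdot\nu\le\psi$ on the contact boundary. Here $y$ is the displacement, $\psi$ is the initial gap and $\nu$ is a unit field, the contact normal. It may be the outer normal of the body, or it may point towards an associated point of the obstacle.

Sensitivity analysis for such constraints rests on polyhedricity. Mignot [16] and Haraux [11] showed that this property implies directional differentiability of the solution operator, and they verified it for scalar constraints by lattice arguments. A general account is given by Wachsmuth [21]. Elastic contact is treated by Sokołowski and Zolésio [20, Sec. 4.6] and, for the outer normal, by Betz [3]. Müller and Schiela [17, Cor. 4.15] allow any contact normal that extends to a Lipschitz unit field on the body. They deduce strong stationarity for the control of the contact implicit Newmark scheme of [13]. Recent work on shape derivatives [12] and on history dependent contact [2] also relies on polyhedricity.

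The method of [17] writes the admissible set as the preimage of a scalar obstacle set under $y\mapsto y\cdot\nu$. This requires multiplication by $\nu$ to preserve the trace space $H^{1/2}$. In the Hölder scale, that is guaranteed only for exponents above $1/2$, and it fails when $\nu$ jumps across an edge. The contact problem itself is well posed for any measurable unit field $\nu$. We therefore ask: *how much regularity of the contact normal do directional differentiability and strong stationarity really need?*

We determine the answer in two scales of spaces. For Lipschitz bodies, arbitrary gaps, differentiable costs and unconstrained distributed controls, each of the three properties (polyhedricity, directional differentiability, strong stationarity of local minimizers) holds

- for all normals in $W^{\alpha,q}$, where $0<\alpha\le1$ and $1\le q\le\infty$, if and only if $\alpha\ge\max\{1/2,1/q\}$;
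- for all normals with a given concave modulus of continuity $\omega$ if and only if $\omega(r)=O(\sqrt r)$ as $r\to0$.

All three also hold for normals of bounded variation. For these and for $1/2$-Hölder normals, $y\cdot\nu$ need not belong to $H^{1/2}$ even if $y$ is constant. Our counterexamples use the outer normal, zero gap, and forces and displacements of class $C^\infty$.

The positive results come from a sandwich theorem. After localization, the positive part of $y\cdot\nu$ is pointwise comparable, from both sides, to an $H^{1/2}$ function. The closest results known to us are Netrusov's majorization theorems and the independence of Triebel–Lizorkin capacities of the fine index [18, 1, 15]. We need the two-sided bound because the majorant has to vanish wherever the function does.

The counterexamples use the rugosity effect of fluid mechanics, by which impermeability of a rough wall prevents slip [4]. The critical amplitude $r^{3/2}$ for roughness of period $r$ in [5] corresponds to the exponent $1/2$ above. Those works concern sequences of domains. Here the domain is fixed, and the size of the load increment determines which layer of roughness acts. Nondifferentiable projections onto specially constructed convex sets are classical, see [19], and non-polyhedric sets related to friction appear in [8]. We know of no earlier such example for frictionless Signorini contact.

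**Structure.** *Section 2* states the control problem and recalls what polyhedricity implies. *Section 3* introduces a class of rough functions and proves the sandwich theorem. *Section 4* derives polyhedricity and gives applications. *Section 5* constructs the counterexamples and ends with the characterization, Theorem 5.5. *Section 6* lists remaining questions.

**Notation and Preliminaries.** Let $n\ge2$ and $d=n-1$. The body $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain with boundary $\Gamma$ and surface measure $\sigma$. Thus $\sigma(\Gamma\cap B(x,r))$ is comparable to $r^d$ for $x\in\Gamma$ and $r\le\operatorname{diam}\Gamma$. We write $v^\pm=\max\{\pm v,0\}$ and denote mean values by $\operatorname{avg}$. The constant $C$ may change from line to line.

For $\alpha<1$ and $q<\infty$, the space $W^{\alpha,q}(\Gamma)$ is defined by the Gagliardo seminorm, and $W^{\alpha,\infty}=C^{0,\alpha}$. The spaces $W^{1,q}(\Gamma)\subset BV(\Gamma)$ are defined through graph charts. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. The space $C^{0,\omega}$ has the seminorm $\sup|f(x)-f(\xi)|/\omega(|x-\xi|)$.

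The term quasi everywhere (q.e.) refers to the $H^1(\Omega)$-capacity on $\overline\Omega$. Sobolev functions are identified with their quasi-continuous representatives, which also represent their traces. We use the following facts, see [9, Sec. 2.1] and [7]:

- Sets of capacity zero in $\Gamma$ are $\sigma$-null.
- Convergent sequences in $H^1(\Omega)$ have q.e. convergent subsequences.
- An inequality between quasi-continuous functions that holds a.e. on $\Gamma$ holds q.e. on $\Gamma$.

For a convex set $K$ and $y\in K$, the radial cone is $R_K(y)=\bigcup_{t>0}t(K-y)$, and the tangent cone $T_K(y)$ is its closure. Polar cones and annihilators are marked by $\circ$ and $\perp$.

## 2 Time Discretized Contact

This section fixes the model, following [17], and isolates the role of polyhedricity.

### 2.1 The Control Problem

Let $\Gamma_D,\Gamma_C\subset\Gamma$ be disjoint Borel sets and let
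$$\mathbf H=\{y\in H^1(\Omega;\mathbb R^n): y=0\text{ a.e. on }\Gamma_D\}.$$
A *contact normal* is a bounded measurable field $\nu\colon\Gamma\to\mathbb R^n$ with $|\nu|=1$ q.e. on $\Gamma_C$. For an arbitrary function $\psi\colon\Gamma_C\to(-\infty,\infty]$, we consider the closed convex set
$$K=\{y\in\mathbf H: y\cdot\nu\le\psi\text{ q.e. on }\Gamma_C\},\tag{2.1}$$
which we always assume to be nonempty. The normals in our theorems have quasi-continuous representatives by Corollary 3.5, and (2.1) refers to these. All results and proofs remain valid if "q.e. on $\Gamma_C$" is replaced by "a.e. on $\Gamma_C$" in both places. Regularity of $\nu$ matters only near $\overline{\Gamma_C}$, since we may multiply $\nu$ by a Lipschitz cutoff.

Let $\mathbb A$ be a smooth fourth order tensor field on $\mathbb R^n$ that has the symmetries of elasticity and is uniformly positive definite on symmetric matrices. We define $D\colon\mathbf H\to\mathbf H^*$ by
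$$\langle Dy,v\rangle=\int_\Omega\mathbb A\nabla y:\nabla v+\gamma\,y\cdot v\,dx .$$
In a Newmark step of length $\tau$, we have $\gamma=1$ and $\mathbb A=\frac{\tau^2}4E+\frac\tau2V$, where $E$ and $V$ are the elasticity and viscosity tensors. In the static case, $\gamma=0$ and $\sigma(\Gamma_D)>0$. By Korn's inequality, $D$ is coercive. Hence
$$y\in K,\qquad l-Dy\in T_K(y)^\circ$$
has a Lipschitz continuous solution operator $s\colon\mathbf H^*\to K$, $l\mapsto y$.

Once the velocities are eliminated, the scheme [17, (4.19)] takes the form
$$y_k=s\Big(\tfrac{\tau^2}{2}u_k+f_{\tau,k}+\sum_{j<k}L_{kj}y_j\Big),\qquad k=1,\dots,N.\tag{2.2}$$
We only need to know that the $L_{kj}\colon\mathbf H\to\mathbf H^*$ are bounded and linear, and that $f_\tau=0$ if the initial data and the external loads vanish. We set $(A_\tau y)_k=Dy_k-\sum_{j<k}L_{kj}y_j$ and $B_\tau u=\frac{\tau^2}2u\in(\mathbf H^*)^N$. The static problem is included as the case $N=1$.

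The recursion (2.2) defines a Lipschitz continuous control-to-state operator
$$S\colon U=L^2(\Omega;\mathbb R^n)^N\to\mathbf H^N .$$
Given a Fréchet differentiable cost $J\colon\mathbf H^N\times U\to\mathbb R$, the control problem is
$$\min_{u\in U}J(S(u),u).\tag{2.3}$$

### 2.2 Polyhedricity and Optimality Conditions

**Definition 2.1** (Polyhedricity, Strong Stationarity). The set $K$ is *polyhedric* if
$$T_K(y)\cap\{\lambda\}^\perp=\operatorname{cl}\big(R_K(y)\cap\{\lambda\}^\perp\big)\quad\text{for all }y\in K,\ \lambda\in\mathbf H^*.$$
Let $y=S(u)$, and let $\mathcal K=T_{K^N}(y)\cap\{B_\tau u+f_\tau-A_\tau y\}^\perp$ be the critical cone. The control $u$ is *strongly stationary* if there are $p\in\mathcal K$ and $\mu\in\mathcal K^\circ$ with
$$\partial_yJ(y,u)+\mu-A_\tau^*p=0,\qquad\partial_uJ(y,u)+B_\tau^*p=0.\tag{2.4}$$

The next result is [17, Thms. 4.20, 4.24]. We recall the argument to show that it needs no further assumption on $\nu$, $\psi$ or $n$.

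**Proposition 2.2** (Consequences of Polyhedricity). *If $K$ is polyhedric, then $s$ and $S$ are Hadamard directionally differentiable, and every local minimizer of (2.3) is strongly stationary.*

*Proof.* By [16, Thm. 2.1], $s$ is directionally differentiable, and its derivative solves the variational inequality on the critical cone. Since $s$ is Lipschitz, it is Hadamard differentiable, and the chain rule applies to (2.2). It gives $S'(u;\delta u)=\Sigma(B_\tau\delta u)$, where the Lipschitz map $\Sigma$ sends $\xi$ to the unique $z\in\mathcal K$ with $\xi-A_\tau z\in\mathcal K^\circ\cap\{z\}^\perp$.

At a local minimizer, $\partial_yJ\,\Sigma(B_\tau\delta u)+\partial_uJ\,\delta u\ge0$ for all $\delta u$. Using both signs of $\delta u$, we get $|\partial_uJ\,\delta u|\le C\|B_\tau\delta u\|$. Hence $\partial_uJ=-B_\tau^*p$ for some $p\in\mathbf H^N$. The range of $B_\tau$ is dense, so $\partial_yJ\,\Sigma(\xi)\ge\langle\xi,p\rangle$ for all $\xi$. Taking $\xi\in\mathcal K^\circ$ gives $p\in\mathcal K$. Taking $\xi=A_\tau z$ with $z\in\mathcal K$ gives $A_\tau^*p-\partial_yJ\in\mathcal K^\circ$. $\square$

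## 3 Rough Functions on the Boundary

We first introduce one class of functions that contains all the spaces of our positive result. We then compare its elements with traces of $H^1$ functions.

### 3.1 Tame Functions

A measurable function $G\colon\Gamma\to[0,\infty]$ is a *half gradient* of $f$ if
$$|f(x)-f(\xi)|\le|x-\xi|^{1/2}\big(G(x)+G(\xi)\big)\tag{3.1}$$
for all distinct $x,\xi$ outside a null subset of $\Gamma$. Let $\mathcal M$ be the space of bounded functions with a half gradient in $L^2(\Gamma)$. These are the bounded elements of a fractional Hajłasz space [10], whose Euclidean counterpart is $F^{1/2}_{2,\infty}$, see [14]. Note that $f\in\mathcal M$ implies $f^\pm\in\mathcal M$.

**Definition 3.1** (Tame Functions). A function $f\in L^\infty(\Gamma)$ is *tame* if it has a half gradient $G$ and there are $\chi_j\in H^1(\Omega)$ with
$$0\le\chi_j\le1,\qquad\chi_j\to1\text{ in }H^1(\Omega),\qquad\int_{\Gamma\cap\{\chi_j>0\}}G^2\,d\sigma<\infty\quad\text{for each }j.$$
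The same definition applies to vector fields.

Elements of $\mathcal M$ are tame with $\chi_j=1$.

**Lemma 3.2** (Sobolev Functions and Products).

1. *If $\max\{1/2,1/q\}\le\alpha<1$, then $W^{\alpha,q}(\Gamma)\cap L^\infty(\Gamma)\subset\mathcal M$. In particular, traces of bounded $H^1(\Omega)$ functions belong to $\mathcal M$.*
2. *Let $f$ be tame, and let $v\in H^1(\Omega)\cap L^\infty(\Omega)$ vanish a.e. on $\Gamma\cap\{\chi_j=0\}$ for some $j$. Then $vf\in\mathcal M$.*

*Proof.* Part 1 is clear for $q=\infty$. Otherwise, define $G_0\in L^q(\Gamma)$ by
$$G_0(x)^q=\int_\Gamma\frac{|f(x)-f(\xi)|^q}{|x-\xi|^{d+\alpha q}}\,d\sigma(\xi).$$
Let $r=|x-\xi|$, and compare $f(x)$ and $f(\xi)$ with the mean of $f$ over $\Gamma\cap B(x,r)$. Hölder's inequality gives $|f(x)-f(\xi)|\le Cr^\alpha(G_0(x)+G_0(\xi))$. Since $f$ is bounded and $2\alpha\ge1$, we may raise the right hand side to the power $1/(2\alpha)$ at the cost of a constant. Thus $G=CG_0^{1/(2\alpha)}$ is a half gradient, and it lies in $L^{2\alpha q}(\Gamma)\subset L^2(\Gamma)$.

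For part 2, we use
$$|(vf)(x)-(vf)(\xi)|\le\|f\|_\infty|v(x)-v(\xi)|+\min\{|v(x)|,|v(\xi)|\}\,|f(x)-f(\xi)|.$$
If $G_v\in L^2(\Gamma)$ is a half gradient of $v$, then $\|f\|_\infty G_v+\|v\|_\infty G\,1_{\{\chi_j>0\}}$ is one of $vf$. $\square$

**Lemma 3.3** (Bounded Variation). *Every bounded function or vector field of class $BV(\Gamma)$ is tame.*

*Proof.* The Poincaré inequality in finitely many charts provides a finite measure $\mu$ on $\Gamma$ and $L\ge1$ such that
$$\operatorname{avg}_{\Gamma\cap B(x,r)}\big|f-\operatorname{avg}_{\Gamma\cap B(x,r)}f\big|\le Cr^{1-d}\mu(B(x,Lr))$$
for all $x\in\Gamma$ and all small $r$. The right hand side is at most $Cr^{1/2}M(x)$, where
$$M(x)=\sup_{0<r\le1}r^{1/2-d}\mu(B(x,r)).$$
Summing over dyadic radii around two Lebesgue points shows that $C(1+M)$ is a half gradient of $f$.

Let $P$ be the Bessel potential of $\mu$, so that $(1-\Delta)P=\mu$ in $\mathbb R^n$. It is nonnegative and lower semicontinuous, and
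$$\|\min\{P,j\}\|_{H^1(\mathbb R^n)}^2\le j\,\mu(\Gamma).$$
For mollified $\mu$, this follows by testing the equation with the truncation, and it persists in the limit. Hence $\chi_j=(1-P/j)^+$ converges to $1$ in $H^1(\Omega)$. Since $\{P>j\}$ is open, the trace of $\chi_j$ vanishes outside the compact set $E_j=\Gamma\cap\{P\le j\}$.

It remains to show $M\in L^2(E_j)$, and we may assume $E_j\ne\emptyset$. At distance $t<6$, the Bessel kernel dominates a multiple of $\int_{t/3}^2r^{-d}dr$. Therefore
$$\int_0^2r^{-d}\mu(B(x,3r))\,dr\le Cj\qquad\text{for }x\in E_j.\tag{3.2}$$
Moreover, $M(x)^2\le C\int_0^2r^{-2d}\mu(B(x,r))^2dr$. By Fubini's theorem,
$$\int_{E_j}M^2d\sigma\le C\int_\Gamma\Big[\int_0^2r^{-2d}\int_{E_j\cap B(\xi,r)}\mu(B(x,r))\,d\sigma(x)\,dr\Big]d\mu(\xi).$$
Let $\xi^*$ be a point of $E_j$ nearest to $\xi$. If $x\in E_j\cap B(\xi,r)$, then $B(x,r)\subset B(\xi^*,3r)$. So (3.2), applied at $\xi^*$, bounds the bracket by $Cj$. $\square$

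### 3.2 A Sandwich Theorem

A function in $\mathcal M$ need not be the trace of an $H^1$ function. For instance, $\sum_k2^{-k}\cos(4^kx)$ is $1/2$-Hölder on the circle but does not lie in $H^{1/2}$. An arbitrarily small *relative* change removes this defect.

**Theorem 3.4** (Sandwich Theorem). *Let $f\in\mathcal M$ be nonnegative with half gradient $G\in L^2(\Gamma)$, and let $0<\varepsilon\le1$. There is $\varphi\in H^1(\Omega)$ with $0\le\varphi\le\|f\|_\infty$ such that*
$$f\le\varphi\le(1+\varepsilon)f\quad\text{a.e. on }\Gamma,\qquad\|\nabla\varphi\|_{L^2(\Omega)}\le C\varepsilon^{-1}\|G\|_{L^2(\Gamma)}.$$
*The constant $C$ depends only on $\Omega$.*

*Proof.* We construct a pseudometric of finite energy with respect to which $f$ is Lipschitz up to the factor $1+\varepsilon$. We then apply McShane's extension formula.

*Step 1: Dyadic averages.* Put $\ell_k=4^{-k}$. By [6, Thm. 11], after reindexing and removing a null set, there are nested finite partitions $\mathcal D_k$ of $\Gamma$ and a constant $C_0\ge1$ with $\mathcal D_0=\{\Gamma\}$ and
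$$\operatorname{diam}Q\le C_0\ell_k,\qquad\sigma(Q)\ge\ell_k^d/C_0\qquad\text{for }Q\in\mathcal D_k.$$
We call the elements cubes and regard cubes of different generations as different. On $Q\in\mathcal D_k$, define the constants
$$f_k=\operatorname{avg}_Qf,\qquad g_k=\sup\Big\{r^{-d}\int_{\Gamma\cap B(\xi,r)}G\,d\sigma:\ \xi\in\Gamma,\ r\ge\ell_k,\ Q\subset B(\xi,r)\Big\}.$$
The step functions $g_k$ increase with $k$, and $\operatorname{avg}_QG\le Cg_k$ on $Q$. By the maximal theorem, $g=G+\sup_kg_k$ satisfies $\|g\|_{L^2}\le C\|G\|_{L^2}$. Enlarging the balls shows that $g_m(\xi)\le Cg_m(x)$ whenever
$$|x-\xi|\le4(C_0+1)\ell_m.\tag{3.3}$$

Let $\Gamma_0$ be a set of full measure on which (3.1) holds and $g$ is finite. Set
$$a_k=2^{-k}g_k,\qquad b_k=2^{-k}(g_k-g_{k-1}),\qquad P_m=\sum_{k>m}b_k.$$
From $a_k=a_{k-1}/2+b_k$, we obtain $\sum_{k\ge m}a_k\le2a_m+2P_m$.

Averaging (3.1) gives $|f-f_k|\le C2^{-k}g$ and $|f_{k+1}-f_k|\le Ca_{k+1}$. Under (3.3), it also gives $|f_m(x)-f_m(\xi)|\le Ca_m(x)$. Hence there is $C_1\ge1$ such that, on $\Gamma_0$,
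$$|f-f_k|\le C_1\min\{2^{-k}g,\ a_k+P_k\},\tag{3.4}$$
$$|f(x)-f(\xi)|\le C_1\big(a_m(x)+P_m(x)+P_m(\xi)\big)\quad\text{under (3.3)}.\tag{3.5}$$

*Step 2: Absorbing the term $a_m$.* Let $\theta=\varepsilon/(8C_1)$. For $k\ge1$, define
$$q_k=f_k\,1_{\{\theta f_k\le2a_k\}},\qquad c_k=\theta^{-1}b_k+2q_k.$$
The function $c_k$ has a constant value $c_Q$ on each $Q\in\mathcal D_k$. We claim that
$$f(x)\le(1+\varepsilon)f(\xi)+\sum_{k\ge m}\big(c_k(x)+c_k(\xi)\big)\tag{3.6}$$
for all $x,\xi\in\Gamma_0$ and $m\ge1$ that satisfy (3.3). We may assume $f(x)>0$.

If $a_m(x)\le\theta f(x)$, then (3.5) gives
$$(1-\varepsilon/8)f(x)\le f(\xi)+C_1\big(P_m(x)+P_m(\xi)\big).$$
This implies (3.6), because $(1-\varepsilon/8)^{-1}\le1+\varepsilon\le2$ and $2C_1\le\theta^{-1}$.

Otherwise, since $a_k(x)\to0$, there is a largest $k\ge m$ with $a_k(x)>\theta f(x)$. At the point $x$, we then have $a_k\le2a_{k+1}\le2\theta f$, and there are two cases.

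- If $P_k\ge a_k$, then $f<\theta^{-1}P_k$, and (3.6) follows.
- If $P_k<a_k$, then (3.4) gives $|f-f_k|\le4C_1\theta f\le f/2$. Thus $\theta f_k\le2a_k$ and $f\le2f_k=2q_k$, and (3.6) follows again.

*Step 3: Summability.* We show that
$$\sum_{k\ge1}4^k\int_\Gamma c_k^2\,d\sigma\le C\theta^{-2}\int_\Gamma g^2\,d\sigma.\tag{3.7}$$
Since the $g_k$ increase, $\sum_k4^kb_k^2=\sum_k(g_k-g_{k-1})^2\le g^2$. On a cube where $q_k\ne0$, (3.4) yields
$$f\le(2\theta^{-1}+C_1)2^{-k}g\le3\theta^{-1}2^{-k}g.$$
Jensen's inequality on these cubes and a geometric series give
$$\sum_k4^k\int_\Gamma q_k^2\,d\sigma\le\int_\Gamma\sum_k4^kf^2\,1_{\{2^kf\le3g/\theta\}}\,d\sigma\le12\,\theta^{-2}\int_\Gamma g^2d\sigma.$$
This proves (3.7).

For $Q\in\mathcal D_k$, let $O_Q=\{x\in\mathbb R^n:\operatorname{dist}(x,Q)<2\ell_k\}$. These sets have bounded overlap within each generation. Put
$$\varrho_k=\sum_{Q\in\mathcal D_k}c_Q\ell_k^{-1}1_{O_Q},\qquad\mathcal E_k=\sum_{Q\in\mathcal D_k}c_Q^2\ell_k^{n-2}\le C_04^k\int_\Gamma c_k^2\,d\sigma.$$
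Then $\|\varrho_k\|_{L^2(\mathbb R^n)}^2\le C\mathcal E_k$. For $j\le k$ and $Q\in\mathcal D_j$, the part of $O_Q$ within distance $2\ell_k$ of $\Gamma$ has volume at most $C\ell_j^d\ell_k$. By the Cauchy–Schwarz inequality,
$$\int_{\mathbb R^n}\varrho_j\varrho_k\,dx\le C2^{j-k}(\mathcal E_j\mathcal E_k)^{1/2}.$$
Summing over $j$ and $k$, we find that $\varrho=\sum_{k\ge1}\varrho_k$ satisfies
$$\|\varrho\|_{L^2(\mathbb R^n)}\le C\varepsilon^{-1}\|G\|_{L^2(\Gamma)}.\tag{3.8}$$

*Step 4: Extension.* For $Q\in\mathcal D_k$ with $k\ge1$, let $\beta_Q=(1-\operatorname{dist}(\cdot,Q)/\ell_k)^+$. Consider the sequence $\Theta(x)=(c_Q\beta_Q(x))_Q$, indexed by all these cubes, and its $\ell^1$-norm $\|\cdot\|_1$. By (3.7),
$$\int_\Gamma\|\Theta\|_1\,d\sigma\le C\sum_k\int_\Gamma c_k\,d\sigma<\infty.$$
So we may shrink $\Gamma_0$ by a null set to ensure that $\Theta(x)$ is summable for all $x\in\Gamma_0$.

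For distinct $x,\xi\in\Gamma_0$, let $m$ be the least index with $|x-\xi|\ge(C_0+1)\ell_m$. Then $m\ge1$ and (3.3) holds. If a cube $Q$ of generation $k\ge m$ contains one of the two points, then $\beta_Q$ equals $1$ at that point and $0$ at the other. Hence (3.6) gives
$$f(x)\le(1+\varepsilon)f(\xi)+\|\Theta(x)-\Theta(\xi)\|_1.\tag{3.9}$$

On summable sequences, define the $1$-Lipschitz function
$$\Lambda(\vartheta)=\min\Big\{\|f\|_\infty,\ \inf_{\xi\in\Gamma_0}\big[(1+\varepsilon)f(\xi)+\|\vartheta-\Theta(\xi)\|_1\big]\Big\}.$$
Then $f\le\Lambda\circ\Theta\le(1+\varepsilon)f$ a.e. on $\Gamma$. The lower bound is (3.9), and the upper bound follows from the choice $\xi=x$.

Let $\Theta_L$ arise from $\Theta$ by setting the entries of generations above $L$ to zero. The functions $\varphi_L=\Lambda\circ\Theta_L$ are Lipschitz on $\mathbb R^n$, take values in $[0,\|f\|_\infty]$ and satisfy $|\nabla\varphi_L|\le\varrho$ a.e. They converge to $\Lambda\circ\Theta$ on $\Gamma_0$. By (3.8), a subsequence converges weakly in $H^1(\Omega)$. Its limit $\varphi$ has the trace $\Lambda\circ\Theta$ and satisfies the stated bounds. $\square$

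**Corollary 3.5** (Quasi-Continuity). *Every tame function has a quasi-continuous representative.*

*Proof.* By Lemma 3.2, $\chi_jf\in\mathcal M$. Apply Theorem 3.4 to $(\chi_jf)^\pm$ with $\varepsilon\to0$. This gives $H^1$ functions whose traces converge to $\chi_jf$ in $L^\infty(\Gamma)$, hence uniformly outside a set of capacity zero. So $\chi_jf$ has a quasi-continuous representative $f^j$.

We have $\chi_if^j=\chi_jf^i$ a.e., hence q.e. The functions $f^j/\chi_j$ on the sets $\{\chi_j>0\}$ are therefore consistent up to capacity zero. They define a quasi-continuous function, because the capacity of $\{\chi_j\le1/2\}$ is at most $C\|1-\chi_j\|_{H^1}^2$, which tends to $0$. $\square$

## 4 Polyhedricity for Tame Normals

We now use the sandwich theorem to replace $(z\cdot\nu)^+$ by a Sobolev function. The truncation argument of the scalar theory [16, 11, 21] can then be applied to the replacement.

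### 4.1 Polyhedricity of the Admissible Set

**Theorem 4.1** (Polyhedricity). *If the contact normal $\nu$ is tame, then the set $K$ in (2.1) is polyhedric for every gap function $\psi$.*

*Proof.* Fix $y\in K$ and $\lambda\in\mathbf H^*$. With $w=\psi-y\cdot\nu\ge0$, the radial cone is
$$\mathcal R=\{z\in\mathbf H: z\cdot\nu\le Cw\text{ q.e. on }\Gamma_C\text{ for some }C>0\}.$$
Let $\mathcal T=\operatorname{cl}\mathcal R$ and $\mathcal C=\operatorname{cl}(\mathcal R\cap\{\lambda\}^\perp)$. Both sets are convex and therefore weakly closed. We have to show that every $z\in\mathcal T\cap\{\lambda\}^\perp$ lies in $\mathcal C$. Choose $z_i\in\mathcal R$ with $z_i\to z$.

Suppose first that there are $r_\pm\in\mathcal R$ with $\langle\lambda,r_\pm\rangle=\pm1$. Then
$$z_i+\langle\lambda,z_i\rangle^+r_-+\langle\lambda,z_i\rangle^-r_+\in\mathcal R\cap\{\lambda\}^\perp$$
converges to $z$. In the remaining case, we may change the sign of $\lambda$ and assume $\lambda\le0$ on $\mathcal T$.

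*Step 1: Localization.* Let $\chi_j$ be as in Definition 3.1, and put $\eta_j=(2\chi_j-1)^+$. Let $\Pi_M$ be the projection of $\mathbb R^n$ onto the closed ball of radius $M$.

The fields $\eta_j\Pi_M(z_i)$ and $z_i-\eta_j\Pi_M(z_i)$ are pointwise multiples of $z_i$ with factors in $[0,1]$, so they belong to $\mathcal R$. As $i\to\infty$, they are bounded in $\mathbf H$ and converge in $L^2$. Hence $\eta_j\Pi_M(z)$ and $z-\eta_j\Pi_M(z)$ lie in $\mathcal T$. The functional $\lambda$ is nonpositive on both and vanishes on their sum, so it vanishes on both.

Letting first $j\to\infty$ and then $M\to\infty$, we recover $z$ from $\eta_j\Pi_M(z)$ by weak limits. We may therefore assume that $z$ is bounded and vanishes q.e. on $\{\chi_j\le1/2\}$ for some $j$. For this $z$, we again choose $z_i\to z$ with $z_i\cdot\nu\le C_iw$ on $\Gamma_C$.

*Step 2: Substitutes for $(z\cdot\nu)^+$ and $\nu$.* By Lemma 3.2, $(z\cdot\nu)^+\in\mathcal M$. Theorem 3.4 provides a bounded, nonnegative $\varphi\in H^1(\Omega)$ with
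$$(z\cdot\nu)^+\le\varphi\le2(z\cdot\nu)^+\quad\text{on }\Gamma.\tag{4.1}$$
In particular, $\varphi$ vanishes on $\Gamma_D$.

Next, apply the theorem to the positive and negative parts of the components of $2\chi_j\nu$. This gives a bounded field $e\in H^1(\Omega;\mathbb R^n)$ with $e\cdot\nu\ge2\chi_j|\nu|^2$ on $\Gamma$. By Corollary 3.5, this inequality and (4.1) hold q.e. Where $\varphi>0$, we have $z\neq0$ and thus $\chi_j>1/2$. Consequently,
$$e\cdot\nu\ge1\quad\text{q.e. on }\Gamma_C\cap\{\varphi>0\}.\tag{4.2}$$

*Step 3: Approximation.* Let $\varphi_i=(\varphi-2|z-z_i|)^+$. Then $0\le\varphi_i\le\varphi$, and $\varphi_ie\rightharpoonup\varphi e$ in $\mathbf H$. On $\Gamma_C$, we have $(z\cdot\nu)^+\le C_iw+|z-z_i|$. The upper bound in (4.1) therefore gives $\varphi_i\le2C_iw$ there.

It follows that $\pm\varphi_ie\in\mathcal R$. Hence $\langle\lambda,\varphi_ie\rangle=0$, and in the limit $\langle\lambda,\varphi e\rangle=0$. The fields
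$$\tilde z_i=z-(\varphi-\varphi_i)e$$
thus lie in $\{\lambda\}^\perp$ and converge weakly to $z$. By (4.2) and the lower bound in (4.1),
$$\tilde z_i\cdot\nu\le\varphi-(\varphi-\varphi_i)=\varphi_i\le2C_iw\quad\text{q.e. on }\Gamma_C.$$
So $\tilde z_i\in\mathcal R\cap\{\lambda\}^\perp$, and $z\in\mathcal C$. $\square$

### 4.2 Examples

**Example 4.2** (Outer Normals). Theorem 4.1 applies to the outer normal of every $C^{1,1/2}$ domain and of every polyhedron with Lipschitz boundary. It also applies to every convex body, since gradients of convex functions have locally bounded variation. In this case, corners may be dense in the contact boundary.

**Example 4.3** (Arbitrary Obstacles). Let $\Gamma$ be of class $C^{1,1}$ with outer normal $\nu_\Gamma$, and let the obstacle $\mathcal O$ be any nonempty closed set disjoint from $\overline\Omega$. Let $\Phi(x)$ be a measurable choice of a point of $\mathcal O$ nearest to $x\in\Gamma$. As in [17], put
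$$\psi(x)=|\Phi(x)-x|,\qquad\nu_\Phi(x)=\frac{\Phi(x)-x}{\psi(x)}.$$
Assume $\nu_\Phi\cdot\nu_\Gamma\ge c>0$ on $\Gamma_C$, and impose the contact condition almost everywhere. Then $K$ is polyhedric, although $\Phi$ is in general discontinuous.

Indeed, in each chart $\psi$ is an infimum of uniformly $C^{1,1}$ functions. It is therefore semiconcave, and its tangential gradient $\nabla_\Gamma\psi$ lies in $BV(\Gamma)$. The function $|\cdot-\Phi(x)|$ touches $\psi$ from above at $x$. So $-\nabla_\Gamma\psi$ is the tangential part of $\nu_\Phi$ wherever $\psi$ is differentiable, and
$$\nu_\Phi=-\nabla_\Gamma\psi+\max\{c^2,1-|\nabla_\Gamma\psi|^2\}^{1/2}\,\nu_\Gamma\quad\text{a.e. on }\Gamma_C.$$
The right hand side is a bounded field in $BV(\Gamma)$, and Lemma 3.3 applies.

## 5 Sharpness of the Regularity Assumptions

Until Theorem 5.5, the material data $\mathbb A$ and $\gamma$ are fixed, and $X$ denotes one of the classes
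$$C^{0,\omega}\ \text{ with }\ \limsup_{r\to0}\frac{\omega(r)}{\sqrt r}=\infty,\qquad\text{or}\qquad W^{\alpha,q}\ \text{ with }\ \alpha q<1.\tag{5.1}$$
We write $[\cdot]_X$ for its seminorm on $\mathbb R^d$, and $x=(x',x_n)$ for points and vectors in $\mathbb R^n$.

The body will carry infinitely many generations of small bumps. In the reference solution, each bump has a small clearance, and next to it a flat patch is pressed against the obstacle. A generation prevents sliding when the load increment is large compared with its clearance and small compared with its pressure.

### 5.1 Construction of the Body

Fix nonzero functions $\hat h,\hat w,\hat\pi\in C_c^\infty((0,1)^d;[0,1])$ with
$$|\nabla\hat h|\le1,\qquad\hat w=1\text{ on }\operatorname{supp}\hat h,\qquad\operatorname{supp}\hat\pi\cap\operatorname{supp}\hat w=\emptyset.$$
A *pattern* consists of a slope $a\in(0,1]$, a cell size $r$ and a spacing $R$, where $r<R\le1$ are powers of $1/2$. We associate with it the numbers
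$$m=(r/R)^d,\qquad\kappa=(r/m)^{1/2}\big(a^{-1}+\log_2(R/r)\big).$$

**Lemma 5.1** (Choice of Patterns). *For every $\eta\in(0,1)$, there is a pattern with $a,R,m,\kappa\le\eta$ and the following property. For every $\Xi\subset R\mathbb Z^d\cap[0,1)^d$, the function $h_*=ar\sum_{\xi\in\Xi}\hat h((\cdot-\xi)/r)$ satisfies $[\nabla h_*]_X\le\eta$.*

*Proof.* The field $g=\nabla h_*$ satisfies $|g|\le a$ and $|\nabla g|\le Ca/r$, and its support has measure at most $m$.

Let $X=C^{0,\omega}$. Since $\omega(t)\ge\min\{1,t/r\}\,\omega(r)$, we have $[g]_X\le Ca/\omega(r)$. Fix the ratio $R/r$ so that $m\le\eta$, and put $a=\eta\,\omega(r)/C$. By (5.1) and monotonicity of $\omega$, we can let $r\to0$ through powers of $1/2$ with $\omega(r)/\sqrt r\to\infty$. Then $a$, $R$ and $\kappa$ tend to $0$.

Let $X=W^{\alpha,q}$. From
$$\|g(\cdot+\xi)-g\|_{L^q}^q\le Cma^q\min\{1,|\xi|/r\}^q,$$
we get $[g]_X^q\le Cma^qr^{-\alpha q}$. Fix $a=\eta$ and $\beta\in(\alpha q,1)$. For small $r$, choose $R$ with $r^\beta\le m\le2^dr^\beta$. Then $R\le r^{1-\beta/d}$, and $R$, $m$, $\kappa$ and $[g]_X$ tend to $0$ with $r$. $\square$

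**Geometry.** Suppose patterns $(a_k,r_k,R_k)$ are given with $R_k\le r_{k-1}$, where $r_0=1$. Start with $F_0=[0,1)^d$. At stage $k$, divide $F_{k-1}$ into dyadic cubes $\xi+R_k[0,1)^d$, $\xi\in\Xi_k$. The subcubes $\xi+r_k[0,1)^d$ are the *cells* of generation $k$. Let $W_k$ be their union and let $F_k=F_{k-1}\setminus W_k$. Then $|W_k|\le m_k$, and the sets $W_k$ are disjoint. We define
$$h_k=a_kr_k\sum_{\xi\in\Xi_k}\hat h\Big(\frac{\cdot-\xi}{r_k}\Big),\qquad w_k=\sum_{\xi\in\Xi_k}\hat w\Big(\frac{\cdot-\xi}{r_k}\Big),\qquad\pi_k=\sum_{\xi\in\Xi_k}\hat\pi\Big(\frac{\cdot-\xi}{r_k}\Big),$$
as well as $h=\sum_kh_k$ and $F=\bigcap_kF_k$.

Let $Z=(-2,3)^d\times(-3,3)$. Take a smooth bounded domain $\Omega_0$ with $\Omega_0\cap Z=Z\cap\{x_n<0\}$, and set
$$\Omega=(\Omega_0\setminus Z)\cup\{x\in Z:x_n<h(x')\}.$$
We let $\Gamma_C=\Gamma\cap Z$ and choose $\Gamma_D$ of positive measure and at positive distance from $Z$. The contact normal is the outer normal, and $\psi=0$. Functions on $\Gamma_C$ are regarded as functions of $x'$. With $\mathbf n=(-\nabla h,1)$, we have $\nu\,d\sigma=\mathbf n\,dx'$, and the contact condition reads $y\cdot\mathbf n\le0$.

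**Smooth fields with prescribed boundary data.** Fix cutoffs $\phi_1\in C_c^\infty((-2,3)^d;[0,1])$ and $\phi_2\in C_c^\infty((-3,3))$ with $\phi_1=1$ near $[0,1]^d$ and $\phi_2=1$ on $[-2,2]$.

Let $\tilde h\colon\mathbb R^d\to[0,1]$ be smooth, let $\tilde{\mathbf n}=(-\nabla\tilde h,1)$, and let $b,g\in C_c^\infty((-2,3)^d;\mathbb R^n)$. Regard $b$ as a field on $\mathbb R^n$ that does not depend on $x_n$. With $\mathbb A$ evaluated on the graph of $\tilde h$, the equation
$$\big(\mathbb A(\nabla b+c\otimes\tilde{\mathbf n})\big)\tilde{\mathbf n}=g$$
is a positive definite linear system for $c=c(x')$. Its solution is smooth and supported in $\operatorname{supp}g\cup\operatorname{supp}\nabla b$. Put
$$Y[\tilde h,b,g](x)=\phi_2(x_n)\big(b(x')+(x_n-\tilde h(x'))\,c(x')\big).$$
This field lies in $C_c^\infty(Z;\mathbb R^n)$. If $h=\tilde h$ near $\operatorname{supp}g\cup\operatorname{supp}\nabla b$, then $Y=b$ and $(\mathbb A\nabla Y)\mathbf n=g$ on $\Gamma_C$. With $\mathcal LY=\gamma Y-\operatorname{div}(\mathbb A\nabla Y)$, Green's formula then gives
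$$\langle DY,v\rangle=\int_\Omega\mathcal LY\cdot v\,dx+\int g\cdot v\,dx'\qquad\text{for }v\in\mathbf H.\tag{5.2}$$
This applies to the first three of the fields
$$y_k^w=Y[h_k,-w_ke_n,0],\quad y_k^\pi=Y[h_k,0,-\pi_ke_n],\quad z^0=Y[0,\phi_1e_1,0],\quad z^1=\phi_1\phi_2e_n.$$
Note that $y_k^w$ and $y_k^\pi$ do not depend on later generations.

**Parameters.** Put $\varepsilon_0=1/2$. For $k=1,2,\dots$, make the following choices in this order.

1. By Lemma 5.1, choose the $k$-th pattern with
$$R_k\le r_{k-1},\quad a_k\le\varepsilon_{k-1}/k,\quad m_k\le2^{-k-1},\quad\kappa_k\le1/k,\quad[\nabla h_k]_X\le2^{-k}.$$
2. Choose $\delta_k\in(0,1]$ with $\delta_k\|y_k^\pi\|_{C^k}\le2^{-k}$, and put $t_k=a_km_k\delta_k/k$.
3. Choose $\varepsilon_k\in(0,a_kt_k/k]$ with $\varepsilon_k\|y_k^w\|_{C^k}\le2^{-k}$.

Then $2a_{k+1}\le\varepsilon_k<t_k<a_k\le1/2$. Hence $h\in C^1$, $0\le h\le1$, $|\nabla h|\le1$ and $[\nabla h]_X\le1$. So $\Omega$ is a $C^1$ domain whose outer normal belongs to $X(\Gamma)$. Moreover, $|F|\ge1/2$.

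**Reference solutions.** For any numbers $\tilde\varepsilon_k\in(0,\varepsilon_k]$, set
$$\bar y=\sum_k(\tilde\varepsilon_ky_k^w+\delta_ky_k^\pi),\qquad\bar u=\mathcal L\bar y,\qquad w=\sum_k\tilde\varepsilon_kw_k,\qquad\pi=\sum_k\delta_k\pi_k.$$
The first series converges in every $C^j$, so $\bar y$ and $\bar u$ are smooth on $\mathbb R^n$. Where $\pi>0$, we have $w=0$ and $\mathbf n=e_n$. By (5.2), the residual $\lambda=\bar u-D\bar y$ satisfies
$$\bar y\cdot\mathbf n=-w,\qquad\langle\lambda,v\rangle=\int\pi\,v\cdot\mathbf n\,dx'.\tag{5.3}$$
Thus $\bar y\in K$, $\langle\lambda,\bar y\rangle=0$ and $\lambda\le0$ on $K$. This means that $\bar y=s(\bar u)$.

### 5.2 Tangential Locking

The following estimate is a one-sided, quantitative form of the rugosity effect.

**Lemma 5.2** (Locking Inequality). *Let $z\in\mathbf H$ and $\zeta=z\cdot\mathbf n$. With $C$ independent of $k$ and $z$,*
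$$\int_F|z'|\,dx'\le C\kappa_k\|\nabla z\|_{L^2(\Omega)}+\frac C{a_km_k}\int_{W_k}\big(\zeta^++\pi_k\zeta^-\big)\,dx'.$$

*Proof.* We drop the index $k$ from the parameters of the pattern. On $(0,1)^d\times(-1,0)$, let $v(x)=z(x',x_n+h(x'))$. Then $\|\nabla v\|_{L^2}\le C\|\nabla z\|_{L^2}$.

Fix $\xi\in\Xi_k$. For $\rho=r,2r,\dots,R$, let $Q_\rho=\xi+\rho(0,1)^d$, and let $v_\rho$ be the mean of $v$ over $Q_\rho\times(-\rho,0)$. Put
$$\mathcal E_\xi=r^{1-n/2}\|\nabla v\|_{L^2(Q_R\times(-R,0))}.$$
Since $n\ge2$, the scaled trace and Poincaré inequalities give $\operatorname{avg}_{Q_\rho}|z-v_\rho|\le C\mathcal E_\xi$, and $|v_\rho-v_{\rho/2}|\le C\mathcal E_\xi$ for $\rho>r$. For $c=v_r$, we obtain
$$\operatorname{avg}_{Q_r}|z-c|\le C\mathcal E_\xi,\qquad\operatorname{avg}_{Q_R}|z-c|\le C\log_2(R/r)\,\mathcal E_\xi.\tag{5.4}$$

On $Q_r$, consider $\bar\zeta=c\cdot\mathbf n=c_n-c'\cdot\nabla h_k$. It equals $c_n$ on the support of $\pi_k$, so
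$$c_n^-\le C\operatorname{avg}_{Q_r}\pi_k\bar\zeta^-.$$
The expression $\int(-c'\cdot\nabla\hat h)^+=\frac12\int|c'\cdot\nabla\hat h|$ is a norm in $c'$, because $\hat h$ is nonzero and compactly supported. Since $-c'\cdot\nabla h_k\le\bar\zeta^++c_n^-$, it follows that
$$a|c'|\le C\operatorname{avg}_{Q_r}(-c'\cdot\nabla h_k)^+\le C\operatorname{avg}_{Q_r}\big(\bar\zeta^++\pi_k\bar\zeta^-\big).$$
We combine this with $|\zeta-\bar\zeta|\le2|z-c|$ and (5.4) to get
$$\operatorname{avg}_{Q_R}|z'|\le C\big(a^{-1}+\log_2(R/r)\big)\mathcal E_\xi+Ca^{-1}\operatorname{avg}_{Q_r}\big(\zeta^++\pi_k\zeta^-\big).$$

Now multiply by $R^d$ and sum over $\xi$. The cubes $Q_R$ cover $F$ up to a null set, and there are at most $R^{-d}$ of them. The Cauchy–Schwarz inequality gives
$$R^d\sum_\xi\mathcal E_\xi\le R^{d/2}r^{(1-d)/2}\|\nabla v\|_{L^2}=(r/m)^{1/2}\|\nabla v\|_{L^2},$$
which proves the claim. $\square$

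**Lemma 5.3** (Locking of Difference Quotients). *Let $\|l\|_{\mathbf H^*}\le L$ and $z_t=(s(\bar u+tl)-\bar y)/t$. With $C_L$ independent of $k$, $t$ and $l$,*
$$\int_F|z_t'|\,dx'\le\frac{C_L}k\qquad\text{whenever}\qquad\frac{k\tilde\varepsilon_k}{a_k}\le t\le t_k.$$

*Proof.* By (5.3), $\zeta=z_t\cdot\mathbf n$ satisfies $\zeta\le w/t$, and $\langle\lambda,z_t\rangle=-\int\pi\zeta^-dx'\le0$. The variational inequality for $\bar y+tz_t$ reads
$$\langle Dz_t-l,z_t-\tilde z\rangle\le t^{-1}\langle\lambda,z_t-\tilde z\rangle\quad\text{for all }\tilde z\in\mathbf H\text{ with }\tilde z\cdot\mathbf n\le w/t.\tag{5.5}$$
The choice $\tilde z=0$ gives $\|z_t\|_{\mathbf H}\le CL$ and $\int\pi\zeta^-dx'\le CL^2t$. On $W_k$, we have $\zeta^+\le\tilde\varepsilon_k/t$ and $\pi=\delta_k\pi_k$. Lemma 5.2 therefore yields
$$\int_F|z_t'|\,dx'\le C_L\Big(\kappa_k+\frac{\tilde\varepsilon_k}{a_kt}+\frac t{a_km_k\delta_k}\Big).$$
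In the stated range of $t$, each of the three terms is at most $1/k$. $\square$

### 5.3 Failure of Differentiability and of Strong Stationarity

The clearances $\tilde\varepsilon_k$ determine whether the ranges of $t$ in Lemma 5.3 leave gaps between them. The two possibilities give the two parts of the next theorem.

**Theorem 5.4** (Counterexamples). *Let $X$ be as in (5.1). Consider the $C^1$ body constructed above, with its outer normal $\nu\in X(\Gamma)$, $\psi=0$ and $f_\tau=0$. For every $N\ge1$, the following holds.*

1. *There are $u^*,\delta u\in C^\infty(\overline\Omega;\mathbb R^n)^N$ such that $S(u^*)$ is smooth and $(S(u^*+t\,\delta u)-S(u^*))/t$ has no weak limit as $t\searrow0$. In particular, $K$ is not polyhedric.*
2. *There is a strongly convex, continuously Fréchet differentiable cost $J$ for which (2.3) has a unique global minimizer that is not strongly stationary. This minimizer and its state are smooth.*

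*Proof.* We measure sliding by the functional
$$I(y)=\int_Fy\cdot e_1\,dx',$$
which is bounded on $\mathbf H$. It satisfies $I(\bar y)=0$ and $I(z^0)=|F|\ge1/2$. By (5.3), $\langle\lambda,z^0\rangle=0$ and $0\le\langle\lambda,z^1\rangle\le1$.

On $W_j$, we have $|\nabla h|\le a_jw_j$, and $\nabla h$ vanishes outside the cells. Since the $a_j$ decrease, it follows that
$$(\pm z^0-a_{k+1}z^1)\cdot\mathbf n=\mp\partial_1h-a_{k+1}\phi_1\le\sum_{j\le k}w_j\quad\text{on }\Gamma_C.\tag{5.6}$$
In both parts, we take $u^*=(0,\dots,0,2\tau^{-2}\bar u)$. Since $s(0)=0$, its state is $y^*=(0,\dots,0,\bar y)$.

*Part 1.* Choose $\tilde\varepsilon_k=\varepsilon_k$ and $l=Dz^0$. By (5.2), $l$ is the smooth volume force $\mathcal Lz^0$. For $\delta u=(0,\dots,0,2\tau^{-2}l)$, the last component of the difference quotient is the field $z_t$ of Lemma 5.3. Since $k\varepsilon_k/a_k\le t_k$, that lemma gives
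$$I(z_{t_k})\to0.$$

Now let $t=\varepsilon_k$. Then $\sum_{j\le k}w_j\le w/t$, so (5.6) shows that $\tilde z=z^0-a_{k+1}z^1$ is admissible in (5.5). Using $\langle\lambda,z_t\rangle\le0$, we obtain
$$\big\langle D(z_t-z^0),\,z_t-z^0+a_{k+1}z^1\big\rangle\le\frac{a_{k+1}}{\varepsilon_k}\le\frac1{k+1}.$$
By coercivity, $z_{\varepsilon_k}\to z^0$ in $\mathbf H$, and hence
$$I(z_{\varepsilon_k})\to|F|\ge\tfrac12.$$
So $z_t$ has no weak limit. By Proposition 2.2, $K$ is not polyhedric.

*Part 2.* Choose $\tilde\varepsilon_k=a_kt_{k+1}/k$, which is less than $\varepsilon_k$. The ranges in Lemma 5.3 are now the intervals $[t_{k+1},t_k]$, and they cover $(0,t_1]$. Since the lemma is uniform for $\|l\|_{\mathbf H^*}\le1$, we obtain
$$I(s(\bar u+l))=o(\|l\|_{\mathbf H^*})\quad\text{as }l\to0.$$
In the last step of (2.2), the argument of $s$ depends Lipschitz continuously on $u$ and equals $\bar u$ at $u^*$. Consequently, the bounded nondecreasing function
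$$\vartheta(t)=\sup_{0<\|u-u^*\|\le t}\frac{|I(S(u)_N)|}{\|u-u^*\|},\qquad\vartheta(0)=0,$$
tends to $0$ as $t\searrow0$.

The function $\vartheta_1(t)=\int_1^2\vartheta(\xi t)\,d\xi$ is continuous and nondecreasing, vanishes at $0$ and dominates $\vartheta$. Therefore $\rho(t)=\int_0^{2t}\vartheta_1(\xi)\,d\xi$ is convex, nondecreasing and $C^1$, with $\rho'(0)=0$ and $\rho(t)\ge t\vartheta(t)$. The cost
$$J(y,u)=I(y_N)+\rho(\|u-u^*\|)+\|y-y^*\|^2+\|u-u^*\|^2$$
is strongly convex and $C^1$. It satisfies $J(y^*,u^*)=0$ and $J(S(u),u)\ge\|u-u^*\|^2$. So $u^*$ is the unique global minimizer.

At this point, $\partial_uJ=0$ and $\partial_yJ\,z=I(z_N)$. Since $B_\tau^*$ is injective, (2.4) forces $p=0$ and $\langle\mu,z\rangle=-I(z_N)$. On the other hand, (5.6) shows that $-z^0-a_{k+1}z^1\in R_K(\bar y)$ for every $k$. Hence $-z^0\in T_K(\bar y)\cap\{\lambda\}^\perp$, and $z=(0,\dots,0,-z^0)$ lies in $\mathcal K$. For this $z$, we have $\langle\mu,z\rangle=|F|>0$. Thus $\mu\notin\mathcal K^\circ$. $\square$

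In part 2, the only multiplier $\mu$ that solves (2.4) is a nonzero *tangential* force on $F$, although the contact is frictionless. We now collect the results.

**Theorem 5.5** (Sharp Regularity of the Contact Normal). *Fix $n\ge2$, the material data and the time discretization. Let $X=W^{\alpha,q}$ with $0<\alpha\le1$ and $1\le q\le\infty$, or let $X=C^{0,\omega}$ with a modulus $\omega$. Consider all configurations $(\Omega,\Gamma_D,\Gamma_C,\nu,\psi,f_\tau)$ of Section 2.1 with $\nu\in X(\Gamma)$. The following statements are equivalent.*

1. *$\alpha\ge\max\{1/2,1/q\}$, respectively $\omega(r)=O(\sqrt r)$ as $r\to0$.*
2. *In every such configuration, $K$ is polyhedric.*
3. *In every such configuration, $S$ is directionally differentiable.*
4. *In every such configuration and for every Fréchet differentiable cost, all local minimizers of (2.3) are strongly stationary.*

*The equivalence remains true if only $C^1$ bodies with their outer normal and $\psi=0$ are considered. Statements 2–4 also hold for $X=BV$.*

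*Proof.* Assume statement 1 or $X=BV$. Then $\nu$ is tame. For $\alpha<1$ and for $C^{0,\omega}\subset C^{0,1/2}$, this is Lemma 3.2. For $BV$ and its subspaces $W^{1,q}$, it is Lemma 3.3. Theorem 4.1 and Proposition 2.2 give statements 2–4.

If statement 1 fails, then either $X$ is one of the classes (5.1), or $X=W^{\alpha,q}$ with $\alpha<1/2$. In the latter case, $X(\Gamma)$ contains $C^{0,\alpha'}(\Gamma)$ for $\alpha<\alpha'<1/2$, and this class is of the form (5.1). Theorem 5.4 then disproves each of the statements 2–4. $\square$

## 6 Conclusion and Outlook

The differentiability and stationarity results of [17] remain valid for contact normals with half a Hölder derivative or with bounded variation. Some regularity is nevertheless indispensable. Below the threshold of Theorem 5.5, a frictionless body can stick along one sequence of vanishing load increments and slide along another.

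The theorem characterizes regularity classes, not individual normals, and we do not claim that tameness is necessary for a particular admissible set to be polyhedric. The cost in Theorem 5.4 is adapted to the example and is not quadratic. We have not determined whether the threshold for strong stationarity changes if only quadratic tracking costs are admitted. Finally, all dynamic statements concern a fixed time step, and they give no information on the limit $\tau\to0$.
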